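# A Short Proof of Safety and Convergence for Cruise Controllers on Lane-Free Ring-Roads

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives one short proof of both main theorems of Theodosis, Karafyllis and Papageorgiou on Newtonian and pseudo-relativistic cruise controllers for lane-free ring-roads. For every admissible initial state, the state constraints hold for all time and the inputs are bounded in terms of the initial energy. The angular speeds tend to the set-point, while the accelerations, the relative orientations and their rates of change tend to zero. No hypothesis is added; one misprinted sign in the pseudo-relativistic steering law is corrected. The proof shows that, with angles taken modulo $2\pi$, each solution stays in a compact subset of the state space. LaSalle's invariance argument then gives all the limits together, without comparison functions or estimates for derivatives of the feedback laws.

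## 1. Introduction

In lane-free traffic, automated vehicles may use the whole width of the road, so a cruise controller has to set both acceleration and steering. Controllers derived from energy-like Control Lyapunov Functions (CLFs) were developed for straight roads in [1], [3] and for roads of variable width in [4]; see [6] for a review and [8] for an application to roundabouts. For ring-roads, Theodosis, Karafyllis and Papageorgiou [10] introduced a Newtonian Cruise Controller (NCC) and a Pseudo-Relativistic Cruise Controller (PRCC), with a global safety and convergence theorem for each.

The proofs in [10], which are the only earlier ones known to us, treat the two controllers separately. They construct functions that bound the state in terms of the energy, estimate the terms of the feedback laws and their time derivatives, and apply Barbălat's lemma repeatedly. Here these steps are replaced by three observations:

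- Both CLFs come from one formula with a speed-dependent weight, so one energy computation suffices.
- With angles taken modulo $2\pi$, every solution stays in a compact subset of the state space. The Newtonian energy does not give this by itself. However, its sublevel sets become compact when the speeds $0$ and $v_{\max}$ are admitted, and at these speeds the acceleration points strictly inwards.
- A solution of constant energy is a rigid rotation, along which all the quantities claimed to converge already take their limiting values.

The model, the controllers, the CLFs, the dissipation identity and the inequalities for the Newtonian gain are due to [10], which builds on [1], [3]. We rederive what we use. The limit-set argument is LaSalle's [7]. It is standard in flocking (see for instance [9]) and was applied to one-dimensional cruise control in [2]. The closest precedents are [5], where compact sublevel sets are used for a different controller on a single-lane ring-road, and [4], where limit sets of bounded solutions are considered after convergence has been obtained from Barbălat's lemma. The present contribution is the resulting simplification of the proofs in [10].

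Section 2 recalls the model, and Section 3 states the controllers and the results. Section 4 compares the argument with the original one and explains the sign correction. The proofs occupy Section 5, and Section 6 concludes.

**Notation.**

* $\mathbb R_+=[0,+\infty)$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$.
* The indices $i,j$ range over $1,\dots,n$, with $j\ne i$ in every doubly indexed quantity.
* $\operatorname{dist}(w,E)$ is the distance from a point $w$ to a set $E$.

## 2. Model and Problem Formulation

Consider $n$ vehicles in the annulus with radii $0<R_{in}<R_{out}$. Vehicle $i$ has length $\sigma_i>0$, polar coordinates $(r_i,\varphi_i)$, speed $v_i$, and orientation $s_i$ relative to the tangential direction. Its inputs are the acceleration $F_i$ and the steering angle $\delta_i$, and it obeys

$$
\dot r_i=-v_i\sin s_i,\qquad \dot\varphi_i=\frac{v_i}{r_i}\cos s_i,\qquad \dot s_i=\frac{v_i}{\sigma_i}\tan\delta_i-\frac{v_i}{r_i}\cos s_i,\qquad \dot v_i=F_i. \tag{2.1}
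$$

The speed limit $v_{\max}>0$, the angular speed set-point $\omega^*>0$ and the orientation bound $\Theta\in(0,\pi/2)$ satisfy

$$
v_{\max}\cos\Theta>R_{out}\,\omega^*. \tag{2.2}
$$

Given weights $p_{i,j}=p_{j,i}>0$ and safety distances $L_{i,j}=L_{j,i}>0$, put

$$
d_{i,j}=\sqrt{p_{i,j}(r_i-r_j)^2+2r_ir_j\big(1-\cos(\varphi_i-\varphi_j)\big)}.
$$

The state space $\Omega$ is the open set of all $w=(r,\varphi,s,v)$ such that, for all $i,j$,

$$
R_{in}<r_i<R_{out},\qquad |s_i|<\Theta,\qquad d_{i,j}>L_{i,j}, \tag{2.3}
$$

$$
0<v_i<v_{\max}. \tag{2.4}
$$

We write $\hat\Omega$ for the larger set in which (2.4) is relaxed to $0\le v_i\le v_{\max}$.

Every function of the state used below is $2\pi$-periodic in each $\varphi_i$, so **we take $\varphi\in\mathbb T^n$**. This is equivalent to the formulation with $\varphi\in\mathbb R^n$ in [10], because real angles are recovered uniquely from their initial values by integrating the second equation of (2.1).

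**Problem Statement:** Show that, under either controller of [10], every solution starting in $\Omega$ has the following properties.

(P1) It exists, is unique, and remains in $\Omega$ for all $t\ge0$.

(P2) The quantities $s_i$, $v_i/r_i-\omega^*$, $\dot s_i$ and $F_i$ tend to zero.

## 3. Main Results

### 3.1 Preliminaries

Fix constants $A>0$ and $b>R_{in}^{-2}$, together with:

- $C^2$ potentials $V_{i,j}=V_{j,i}:(L_{i,j},+\infty)\to\mathbb R_+$ that tend to $+\infty$ at $L_{i,j}$;
- $C^2$ potentials $U_i:(R_{in},R_{out})\to\mathbb R_+$ that tend to $+\infty$ at both endpoints;
- $C^1$ viscosity weights $\kappa_{i,j}=\kappa_{j,i}:(L_{i,j},+\infty)\to\mathbb R_+$;
- non-decreasing $C^1$ functions $g_1,g_2:\mathbb R\to\mathbb R$.

The angular speed, its error, and the potential energy are

$$
u_i=\frac{v_i}{r_i}\cos s_i,\qquad e_i=u_i-\omega^*,\qquad W(r,\varphi)=\sum_iU_i(r_i)+\sum_{i<j}V_{i,j}(d_{i,j}).
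$$

Both controllers use the terms

$$
\begin{aligned}
\frac{\partial W}{\partial r_i}&=U_i'(r_i)+\sum_{j\ne i}\Big(p_{i,j}(r_i-r_j)+r_j\big(1-\cos(\varphi_i-\varphi_j)\big)\Big)\frac{V_{i,j}'(d_{i,j})}{d_{i,j}},\\
\Phi_i&=\frac1{\omega^*}\frac{\partial W}{\partial\varphi_i}=\frac{r_i}{\omega^*}\sum_{j\ne i}r_j\sin(\varphi_i-\varphi_j)\frac{V_{i,j}'(d_{i,j})}{d_{i,j}},\\
G_i&=\frac1{\omega^*}\sum_{j\ne i}\kappa_{i,j}(d_{i,j})\big(g_1(u_j)-g_1(u_i)\big),\qquad D_i=\Phi_i-G_i,\\
M_i&=\sum_{j\ne i}\kappa_{i,j}(d_{i,j})\big(g_2(\sin s_j)-g_2(\sin s_i)\big).
\end{aligned}
$$

For a positive weight $m(v)$, define the energy

$$
H_m(w)=\sum_i\frac{m(v_i)}2\big(e_i^2+bv_i^2\sin^2s_i\big)+W+A\sum_i\left(\frac1{\cos s_i-\cos\Theta}-\frac1{1-\cos\Theta}\right). \tag{3.1}
$$

Each of its summands is non-negative.

### 3.2 Newtonian Cruise Controller (NCC)

Here $m\equiv1$, and we write $H$ for $H_m$. Let $\mu_1,\mu_2>0$, and let $f\in C^1(\mathbb R)$ satisfy $f(x)\ge\max(0,x)$ for all $x$. Put $c_i=r_i\omega^*/\cos s_i$, which lies in $(0,v_{\max})$ by (2.2). The NCC is

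$$
\begin{aligned}
F_i&=-k_i(v_i-c_i)-c_iD_i,\\
\delta_i&=\arctan\left(\frac{\sigma_i}{r_i}\cos s_i-\frac{\sigma_i}{v_ia_i}\Big(\mu_2\sin s_i+(bF_i\sin s_i+\Lambda_i)v_i-M_i\Big)\right),
\end{aligned}\tag{3.2}
$$

where

$$
k_i=\mu_1+D_i+f\left(-\frac{v_{\max}D_i}{v_{\max}-c_i}\right),\qquad \Lambda_i=\frac{e_iu_i}{r_i}-\frac{\partial W}{\partial r_i},
$$

$$
a_i=\Big(b-\frac1{r_i^2}\Big)v_i^2\cos s_i+\frac{\omega^*v_i}{r_i}+\frac A{(\cos s_i-\cos\Theta)^2}.
$$

The formulas for $H$, $k_i$ and $F_i$ define continuous functions on all of $\hat\Omega$. The first lemma describes the acceleration at the two added speeds.

**Lemma 1:** *For the NCC, $k_i\ge\mu_1$ on $\hat\Omega$. Moreover, $F_i>0$ at the points of $\hat\Omega$ with $v_i=0$, and $F_i<0$ at those with $v_i=v_{\max}$.*

### 3.3 Pseudo-Relativistic Cruise Controller (PRCC)

Here $m(v)=1/\big(v(v_{\max}-v)\big)$, and we write $H_R$ for $H_m$. Let $f_1,f_2\in C^1(\mathbb R)$ vanish at $0$ and satisfy $xf_1(x)>0$ and $xf_2(x)>0$ for $x\ne0$. The PRCC is

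$$
\begin{aligned}
F_i&=-\frac{f_1(e_i)+\omega^*D_i}{q_i},\\
\delta_i&=\arctan\left(\frac{\sigma_i}{r_i}\cos s_i-\frac{\sigma_i}{v_i\gamma_i}\Big(f_2(\sin s_i)+(\zeta_iF_i+Z_i)v_i-M_i\Big)\right),
\end{aligned}\tag{3.3}
$$

where

$$
q_i=\frac{v_i(v_{\max}\cos s_i-r_i\omega^*)+r_i\omega^*(v_{\max}-v_i)}{2r_i(v_{\max}-v_i)^2v_i^2},\qquad \zeta_i=\frac{bv_{\max}\sin s_i}{2(v_{\max}-v_i)^2v_i},
$$

$$
\gamma_i=\frac{(b-r_i^{-2})v_i\cos s_i+\omega^*/r_i}{v_{\max}-v_i}+\frac A{(\cos s_i-\cos\Theta)^2},\qquad Z_i=\frac{e_i\cos s_i}{(v_{\max}-v_i)r_i^2}-\frac{\partial W}{\partial r_i}.
$$

The plus sign before $(\zeta_iF_i+Z_i)v_i$ corrects a misprint in [10]; see item D3 in Section 4.

On $\Omega$ we have $a_i,\gamma_i>0$ because $b>R_{in}^{-2}$, and $q_i>0$ by (2.2). Hence both closed-loop vector fields are $C^1$ on $\Omega$. The second lemma applies to both, each with its own weight $m$.

**Lemma 2:** *For the NCC and the PRCC, the derivative of the energy along the closed-loop system satisfies $\dot H_m\le0$ on $\Omega$. Equality implies $s_i=e_i=0$ for all $i$.*

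### 3.4 Statements of Main Results

The following are Theorems 1 and 2 of [10], under the assumptions above.

**Theorem 1:** *Let $w_0\in\Omega$. System (2.1) under the NCC (3.2) has exactly one solution with $w(0)=w_0$. It exists and lies in $\Omega$ for all $t\ge0$, and for every $i$,*

$$
s_i(t)\to0,\qquad \frac{v_i(t)}{r_i(t)}\to\omega^*,\qquad \dot s_i(t)\to0,\qquad F_i(t)\to0\qquad\text{as }t\to+\infty. \tag{3.4}
$$

*In addition, $|F_i(t)|+|\delta_i(t)|\le P_1(H(w_0))$ for all $i$ and $t\ge0$, for some non-decreasing $P_1:\mathbb R_+\to\mathbb R_+$ independent of $w_0$.*

**Theorem 2:** *Let $w_0\in\Omega$. System (2.1) under the PRCC (3.3) has exactly one solution with $w(0)=w_0$. It exists and lies in $\Omega$ for all $t\ge0$, and it satisfies (3.4) for every $i$. In addition, $|F_i(t)|+|\delta_i(t)|\le P_2(H_R(w_0))$ for all $i$ and $t\ge0$, for some non-decreasing $P_2:\mathbb R_+\to\mathbb R_+$ independent of $w_0$.*

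**Remark:** (i) The proof places each solution in a compact subset of $\Omega$. Thus (2.3) and (2.4) hold along each solution with margins independent of time, as asserted in [10, (3.34)].

(ii) The proof also gives $\operatorname{dist}(w(t),E)\to0$, as asserted in [10, Section 4], where

$$
E=\{w\in\Omega:\ \nabla W=0,\ \ s_i=0\text{ and }v_i=\omega^*r_i\text{ for all }i\}.
$$

Convergence to a single arrangement of the vehicles is not claimed.

(iii) Both the viscous and the inviscid ($\kappa_{i,j}\equiv0$) controllers are covered. In [10], $V_{i,j}$ and $\kappa_{i,j}$ are also required to vanish beyond an interaction distance. That condition makes the controllers decentralized, but the proof does not need it.

## 4. Differences with the Original Proofs

The proofs in Section 5 do not depend on this section.

**D1.** *Bounds.* A compactness argument replaces the comparison functions of [10, Lemmas 1 and 2] and the term-by-term estimates of the feedback laws. For the NCC, the lower speed bound in [10, (6.27)] decays to zero with time. The strict signs in Lemma 1 give a bound independent of time, which is what keeps the limit points inside $\Omega$.

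**D2.** *Limits.* In [10], the last two limits in (3.4) require bounds on $\dot F_i$ and $\ddot s_i$, and hence on the time derivatives of the gains, potential forces and viscous terms. Here we differentiate only the identities $s_i=0$ and $v_i=\omega^*r_i$ along a limiting solution.

**D3.** *The sign in the PRCC.* Formula (3.23) in the arXiv version of [10] has a minus sign before $(\zeta_iF_i+Z_i)v_i$. The passage from (6.41) to (6.42) in that paper requires the plus sign, so our (3.3) is the controller analysed there.

With the minus sign, (P1) can fail. Take $n=1$ and $U_1(r)=1/\big((r-R_{in})(R_{out}-r)\big)$, and drop the index. There is then a constant $C>0$ such that $|F|\le C$ and $\gamma\dot s\le C-vU'(r)$ at all states with $v\in[v_{\max}/4,3v_{\max}/4]$. Start from $v=v_{\max}/2$, $s=-\Theta/2$ and $r=R_{out}-\varepsilon$, with $\varepsilon$ so small that $v_{\max}U'/4>C$ on $[R_{out}-\varepsilon,R_{out})$. Suppose the solution stays in $\Omega$ up to time $\tau=v_{\max}/(4C)$. Until then $v$ stays in the above interval, so $s$ decreases and $\dot r\ge v_{\max}\sin(\Theta/2)/4$. This is impossible if $\varepsilon<\tau v_{\max}\sin(\Theta/2)/4$.

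## 5. Proofs

We use three basic facts about a $C^1$ vector field: maximal solutions exist and are unique; a maximal solution that stays in a compact subset of the domain exists for all $t\ge0$; and solutions depend continuously on their initial values.

**Proof of Lemma 1:** The bounds $f(x)\ge0$ and $f(x)\ge x$ give, respectively,

$$
c_i(k_i-D_i)\ge\mu_1c_i>0,\qquad (v_{\max}-c_i)k_i+c_iD_i\ge\mu_1(v_{\max}-c_i)>0.
$$

Adding them gives $k_i\ge\mu_1$. The first left-hand side equals $F_i$ when $v_i=0$, and the second equals $-F_i$ when $v_i=v_{\max}$. ◁

**Proof of Lemma 2:** Write $m,m'$ for $m(v_i),m'(v_i)$. Differentiating (3.1) gives

$$
\frac{\partial H_m}{\partial r_i}=\frac{\partial W}{\partial r_i}-\frac{me_iu_i}{r_i},\qquad
\frac{\partial H_m}{\partial\varphi_i}=\omega^*\Phi_i,\qquad
\frac{\partial H_m}{\partial s_i}=\alpha_i\sin s_i,\qquad
\frac{\partial H_m}{\partial v_i}=\rho_ie_i+\beta_iv_i\sin s_i, \tag{5.1}
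$$

where

$$
\alpha_i=m\left(\Big(b-\frac1{r_i^2}\Big)v_i^2\cos s_i+\frac{\omega^*v_i}{r_i}\right)+\frac A{(\cos s_i-\cos\Theta)^2},
$$

$$
\beta_i=b\Big(m+\frac{m'v_i}2\Big)\sin s_i,\qquad \rho_i=\frac{m\cos s_i}{r_i}+\frac{m'e_i}2 .
$$

These are the coefficients of the controllers:

$$
\Big(\alpha_i,\ \beta_i,\ \rho_i,\ -\frac{\partial H_m}{\partial r_i}\Big)=
\begin{cases}(a_i,\ b\sin s_i,\ r_i^{-1}\cos s_i,\ \Lambda_i)&\text{for the NCC},\\ (\gamma_i,\ \zeta_i,\ q_i,\ Z_i)&\text{for the PRCC}.\end{cases}
$$

Only $\zeta_i$ and $q_i$ require a calculation. For the PRCC, $m'=(2v_i-v_{\max})m^2$, so $m+m'v_i/2=m^2v_iv_{\max}/2$. This gives $\beta_i=\zeta_i$. Likewise,

$$
\rho_i=\frac{m^2}{2r_i}\Big(2v_i(v_{\max}-v_i)\cos s_i+(2v_i-v_{\max})(v_i\cos s_i-r_i\omega^*)\Big)=q_i.
$$

Substituting either controller into (2.1) therefore yields

$$
\rho_i\dot v_i+\frac{\partial H_m}{\partial\varphi_i}=-X_i+\omega^*G_i,\qquad
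\alpha_i\dot s_i+v_i\Big(\beta_i\dot v_i-\frac{\partial H_m}{\partial r_i}\Big)=-Y_i+M_i. \tag{5.2}
$$

Here $(X_i,Y_i)=(k_ie_i,\ \mu_2\sin s_i)$ for the NCC, and $(X_i,Y_i)=(f_1(e_i),\ f_2(\sin s_i))$ for the PRCC.

A common rotation of all vehicles leaves $H_m$ unchanged, so $\sum_i\partial H_m/\partial\varphi_i=0$. In the chain rule for $\dot H_m$ we may thus replace $\dot\varphi_i=e_i+\omega^*$ by $e_i$. By (5.1) and $\dot r_i=-v_i\sin s_i$, it follows that $\dot H_m$ is obtained by multiplying the two equations in (5.2) by $e_i$ and $\sin s_i$, respectively, and summing:

$$
\dot H_m=-\sum_i\big(e_iX_i+Y_i\sin s_i\big)+\sum_i\big(\omega^*e_iG_i+M_i\sin s_i\big). \tag{5.3}
$$

Pairing the terms $(i,j)$ and $(j,i)$ turns the second sum into

$$
-\sum_{i<j}\kappa_{i,j}(d_{i,j})\Big[(u_i-u_j)\big(g_1(u_i)-g_1(u_j)\big)+(\sin s_i-\sin s_j)\big(g_2(\sin s_i)-g_2(\sin s_j)\big)\Big],
$$

which is non-positive because $g_1,g_2$ are non-decreasing. By Lemma 1 and the sign conditions on $f_1,f_2$, the products $e_iX_i$ and $Y_i\sin s_i$ are non-negative. They vanish only when $e_i=0$ and $s_i=0$, respectively. The lemma follows from (5.3). ◁

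**Proof of Theorems 1 and 2:**

*Step 1: Compact sublevel sets.* For $h\ge0$, let

$$
K_h=\{w\in\hat\Omega:H(w)\le h\}\ \text{ for the NCC},\qquad K_h=\{w\in\Omega:H_R(w)\le h\}\ \text{ for the PRCC}.
$$

Every sequence in $K_h$ has a subsequence that converges in the compact set

$$
[R_{in},R_{out}]^n\times\mathbb T^n\times[-\Theta,\Theta]^n\times[0,v_{\max}]^n.
$$

Along it, every summand of (3.1) is at most $h$. The limit therefore satisfies (2.3), since otherwise some $U_i$, orientation penalty or $V_{i,j}$ would tend to $+\infty$.

For the PRCC, the limit also satisfies (2.4). Indeed, $e_i=-\omega^*\ne0$ at $v_i=0$, and $e_i>0$ at $v_i=v_{\max}$ by (2.2), so in either case $m(v_i)e_i^2$ would tend to $+\infty$. For both controllers, continuity of the energy now puts the limit in $K_h$. Hence $K_h$ is compact.

*Step 2: Global existence and input bounds.* Let $w(t)$ be the maximal solution in $\Omega$ with $w(0)=w_0$. By Lemma 2 it stays in $K_h$, where $h=H_m(w_0)$. For the PRCC, this is already a compact subset of $\Omega$.

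For the NCC, Lemma 1 shows that $v_i>0$ on the compact set $K_h\cap\{F_i\le0\}$, and that $v_i<v_{\max}$ on the compact set $K_h\cap\{F_i\ge0\}$. So there is $\varepsilon>0$ such that, on $K_h$ and for all $i$,

$$
v_i\le\varepsilon\ \Rightarrow\ F_i>0,\qquad v_i\ge v_{\max}-\varepsilon\ \Rightarrow\ F_i<0.
$$

Decrease $\varepsilon$ until all initial speeds lie in $(\varepsilon,v_{\max}-\varepsilon)$. No speed can then reach an endpoint of this interval, because at the first such time $\dot v_i=F_i$ would have the wrong sign. Thus $w(t)$ stays in $K_h\cap\{v\in[\varepsilon,v_{\max}-\varepsilon]^n\}$, again a compact subset of $\Omega$.

In both cases the solution exists for all $t\ge0$. Since $F_i$ is continuous on $K_h$ and $|\delta_i|<\pi/2$, we may take $P_1$, respectively $P_2$, to be the finite, non-decreasing function

$$
h\mapsto\frac\pi2+\sup\{|F_i(w)|:\ w\in K_h,\ 1\le i\le n\},\qquad \sup\emptyset:=0.
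$$

*Step 3: Convergence.* The energy $H_m(w(t))$ is non-increasing and non-negative, so it has a limit $h_\infty$. Let $z_0=\lim_{k\to\infty}w(t_k)$, with $t_k\to+\infty$, be any limit point of the solution. By Step 2, $z_0\in\Omega$, and the solution $z(t)$ starting at $z_0$ exists for all $t\ge0$. Continuous dependence gives

$$
H_m(z(t))=\lim_{k\to\infty}H_m(w(t_k+t))=h_\infty\qquad\text{for all }t\ge0.
$$

By Lemma 2, $s_i\equiv0$ and $v_i\equiv\omega^*r_i$ along $z$. Differentiating these identities gives

$$
\dot s_i\equiv0,\qquad F_i=\omega^*\dot r_i=-\omega^*v_i\sin s_i\equiv0.
$$

Moreover, $X_i,Y_i,G_i,M_i$ vanish along $z$, so (5.1) and (5.2) give $\nabla W=0$. Hence $z_0\in E$.

Thus $s_i$, $v_i/r_i-\omega^*$, $\dot s_i$, $F_i$ and $\operatorname{dist}(\cdot,E)$, which are continuous functions of the state, vanish at every limit point of $w(t)$. Since $w(t)$ stays in a compact subset of $\Omega$, they all tend to zero along $w(t)$. This proves (3.4) and Remark (ii). ◁

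## 6. Conclusions

The two ring-road theorems of [10], with the sign in the PRCC corrected, follow from one energy identity, a sign check at the extreme speeds, and compactness. The argument uses the closed geometry of the road. It does not apply as it stands to a straight road, where bounded energy does not bound the distances between vehicles. Like the original proofs, it gives no rate of convergence.
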